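\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Acceleration for Smooth Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns $\min_x\max_y g(x,y)$ for smooth $g$ that is strongly
convex in $x$ and concave in $y$. Thekumparampil, Jain, Netrapalli and Oh
proved that $k$ gradient evaluations suffice for a primal-dual gap of
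$\widetilde O(1/k^2)$. We give an elementary proof with no inner loop. The
method is Mirror-Prox with one change: before a gradient is evaluated, one
player's point is pulled toward that player's running average. The usual
extragradient inequality and convexity then show that an upper bound on the gap
shrinks by a fixed factor in every step. For condition number $\kappa$, the
accuracy that originally cost $O(\sqrt\kappa\,K\log^2K)$ gradients costs
$O((K+\sqrt\kappa)\log K)$. A short further argument gives the $O(1/k^{1/3})$
rate for nonconvex--concave problems.
\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{eq:minimax}
\min_{x\in\R^p}\ \max_{y\in\cY}\ g(x,y),
\end{equation}
where $g$ is $L$-smooth and concave in $y$, and $\cY\subset\R^q$ is convex and
compact with diameter $D>0$. When $g$ is convex in $x$,
Mirror-Prox~\cite{Nem04} converges at the rate $O(1/k)$. Thekumparampil, Jain,
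Netrapalli and Oh~\cite[Theorem~1]{TJNO19} showed that $\sigma$-strong
convexity in $x$ allows much more. With $\kappa=L/\sigma$, they obtain
\begin{equation}\label{eq:target}
\text{primal-dual gap}\ \le\ \frac{6L^2D^2}{\sigma K(K+1)}
\qquad\text{from}\qquad O(\sqrt\kappa\,K\log^2K)\ \text{ gradient evaluations}.
\end{equation}
Their algorithm, DIAG, has three levels: accelerated gradient descent (AGD) for
the dual variable, a fixed point iteration for each of its steps, and another
AGD for each step of that iteration.

How much of this machinery does \eqref{eq:target} need? We show that the
one-step analysis of Mirror-Prox is enough. Our proof consists of
Lemma~\ref{lem:mp}, which is that standard analysis, Lemma~\ref{lem:main},
which is the new step, and a choice of parameters. It uses no convergence
theorem for AGD, no smoothness of the dual function, no minimax theorem and no
inexactly solved subproblem. The simplification comes from changing the
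algorithm. For readers who also want the statement about DIAG's own iterates,
Appendix~\ref{app:diag} proves it separately.

\bigskip\noindent
\textbf{Summary of contributions}: Table~\ref{tab} compares the available
arguments.\\
1. A short self-contained proof of \eqref{eq:target}, under the same hypotheses
and with the smaller cost $O((K+\sqrt\kappa)\log K)$
(Theorem~\ref{thm:main}).\\
2. As a consequence, the nonconvex--concave rate of~\cite{TJNO19} with no
logarithm in its leading term (Theorem~\ref{thm:nc}).\\
The contribution is the method and its proof. Rates of these orders are already
known, as we now describe.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l c p{7.2cm}}
\toprule
\textbf{Approach} & \textbf{Loops} & \textbf{Ingredients of the proof}\\
\midrule
DIAG \cite{TJNO19} & 3 & AGD potential, Lipschitz best response, inexact fixed
point iteration, linear rate of AGD\\
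Inexact dual AGD \cite{DGN14,ADS19} & 2 & smoothness of the dual, AGD with
oracle errors, linear rate of AGD\\
Catalyst \cite{YZKH20,LL23} & 2 & inexact accelerated proximal point, linear
rate of an inner minimax solver\\
FOAM \cite{KG22} & 2 & conjugate reformulation, inexact accelerated proximal
point, anchored extragradient\\
PCE-DM \cite{ZX26} & 1 & five-term Lyapunov function, with coercivity,
mismatch and descent lemmas (unconstrained)\\
This paper & 1 & one extragradient inequality, convexity\\
\bottomrule
\end{tabular}
\caption{Proofs of acceleration for general smooth coupling. Methods stated for
strongly concave problems, ours included, reach the concave case by adding a
small quadratic in $y$.}
\label{tab}
\end{table}

\bigskip\noindent
\textbf{Related works}: The most direct earlier route that we know runs AGD on
the dual function with an inexact oracle~\cite{DGN14,ADS19} and recovers a
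primal point by averaging, as in~\cite{Nes05}. Accelerated proximal point
schemes~\cite{LJJ20,WL20,YZKH20,LL23} improve the dependence on $\kappa$ and
match the lower bound of~\cite{OX21} up to logarithms. For
strongly-convex--strongly-concave problems, Kovalev and Gasnikov~\cite{KG22}
removed the extra logarithms, and Podlipnova et al.~\cite{PDD27} found the
optimal dependence on the separate block constants. All of these methods solve
subproblems.

The closest algorithm to ours is the single-loop extragradient method with
momentum of Zhang and Xu~\cite{ZX26}. It is near-optimal for unconstrained
strongly-convex--strongly-concave problems, with error measured by distance to
the saddle point. Our potential is different from theirs. It allows constraints
and bounds the primal-dual gap directly, and \eqref{eq:target} requires both.
For nonconvex--concave problems, upper bounds of order $\eps^{-3}$ appear
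in~\cite{PZL26,ZXS26}, and \cite{PZL26} proves a matching lower bound.

Several of our ingredients are borrowed. Lemma~\ref{lem:mp} is the
extragradient estimate of~\cite{Kor76,Nem04}, in a regularized form close
to~\cite[Lemma~3.1]{LL23}. Acceleration by contracting the objective toward the
current point is the viewpoint of Doikov and Nesterov~\cite{DN20} in convex
minimization. Our potential is in the tradition of Nesterov's estimate
sequences and excessive gap technique~\cite{Nes04,Nes05b}, and its lower half
is, up to sign and a change of variable, the reformulated objective
of~\cite{KG22}. Regularizing in $y$ is standard~\cite{Nes05,LJJ20}. What we
have not seen elsewhere is that a single contracted Mirror-Prox step decreases
this potential at the accelerated rate.

\bigskip\noindent
\textbf{Notations}: Norms are Euclidean, and $\cP_\cZ$ is the projection onto a
closed convex set $\cZ$. One gradient evaluation returns both partial gradients
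at one point. In bounds written only in terms of $K$ and $\kappa$, we
follow~\cite{TJNO19} in omitting instance-dependent constants inside
logarithms. Theorem~\ref{thm:main} also gives the explicit count.

\bigskip\noindent
\textbf{Paper organization}: Section~\ref{sec:prelim} contains definitions and
the Mirror-Prox inequality. Section~\ref{sec:sc} proves the main theorem,
Section~\ref{sec:nc} treats nonconvex problems, and Section~\ref{sec:conc}
concludes.

\section{Preliminaries and background material}\label{sec:prelim}
\subsection{Minimax problems}
\begin{definition}
The function $g$ is $L$-smooth if each of $\nabla_xg$ and $\nabla_yg$ changes
by at most $L(\|x-x'\|+\|y-y'\|)$ in norm between any two points $(x,y)$ and
$(x',y')$.
\end{definition}
In particular, the full gradient $\nabla g$ is then $2L$-Lipschitz.
\begin{definition}
The primal-dual gap of a function $G$ on $\cX\times\cY$ is
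\[
\gap_G(\bar x,\bar y)=\sup_{y\in\cY}G(\bar x,y)-\inf_{x\in\cX}G(x,\bar y).
\]
A point with gap at most $\eps$ is called an $\eps$-primal-dual pair.
\end{definition}
For \eqref{eq:minimax} we write $f(x)=\max_yg(x,y)$ and $h(y)=\inf_xg(x,y)$, so
that $\gap_g(x,y)=f(x)-h(y)$.

We use two elementary facts. If $\psi$ is $c$-strongly convex on a convex set
and is minimized there at $w^*$, then for all $w,w'$ in that set,
\begin{align}
\psi(w)&\ge\psi(w^*)+\tfrac c2\|w-w^*\|^2,\label{eq:growth}\\
\psi(w)&\ge2\psi(w^*)-\psi(w')+\tfrac c4\|w-w'\|^2.\label{eq:mid}
\end{align}
The second is strong convexity at the midpoint of $w$ and $w'$, where $\psi$ is
at least $\psi(w^*)$.

\subsection{Mirror-Prox}
A Mirror-Prox step moves twice from the same point, first with a provisional
gradient $\xi$ and then with a corrected gradient $\hat\xi$. The following
inequality holds for any two vectors.

\begin{lemma}\label{lem:mp}
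Let $\cZ$ be closed and convex, $z\in\cZ$, $c>0$ and $t\in[0,1]$. Put
$\hat z=\cP_\cZ((1-t)z-\frac tc\xi)$ and $z^+=\cP_\cZ((1-t)z-\frac tc\hat\xi)$.
Then for all $w\in\cZ$,
\begin{align*}
t\Big[\ip{\hat\xi}{\hat z-w}+\frac c2\|\hat z\|^2-\frac c2\|w\|^2\Big]
\le{}&\frac c2\Big[(1-t)\|w-z\|^2-\|w-z^+\|^2\Big]\\
&+\frac{t^2}{2c}\|\hat\xi-\xi\|^2-\frac{c(1-t)}2\|\hat z-z\|^2.
\end{align*}
\end{lemma}
\begin{proof}
Let $R(w)=\frac c2\big(t\|w\|^2+(1-t)\|w-z\|^2\big)$. The points $\hat z$ and
$z^+$ minimize $R+t\ip{\xi}{\cdot}$ and $R+t\ip{\hat\xi}{\cdot}$ over $\cZ$. By
\eqref{eq:growth},
\begin{align*}
R(\hat z)+t\ip{\xi}{\hat z-z^+}+\tfrac c2\|\hat z-z^+\|^2&\le R(z^+),\\
R(z^+)+t\ip{\hat\xi}{z^+-w}+\tfrac c2\|w-z^+\|^2&\le R(w).
\end{align*}
Add these to
$t\ip{\hat\xi-\xi}{\hat z-z^+}\le\frac{t^2}{2c}\|\hat\xi-\xi\|^2
+\frac c2\|\hat z-z^+\|^2$.
\end{proof}

\section{Strongly-convex concave saddle point problem}\label{sec:sc}
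After subtracting a quadratic in $y$ with coefficient $b\approx\eps/D^2$, the
strongly convex case of \eqref{eq:minimax} takes the form
\begin{equation}\tag{P}\label{eq:P}
\min_{x\in\cX}\max_{y\in\cY}\
\Big[G(x,y)=\varphi(x,y)+\frac a2\|x\|^2-\frac b2\|y\|^2\Big].
\end{equation}
Here $\cX$ and $\cY$ are closed convex sets containing $0$, the function
$\varphi$ is convex--concave with $\ell$-Lipschitz gradient, and
$0<a,b\le\ell$. In \eqref{eq:P} neither set has to be bounded. We may therefore
assume $b\le a$: otherwise, exchange the players and replace $G$ by $-G$, which
preserves gaps.

Plain Mirror-Prox is too slow here. In the natural squared norm
$a\|x\|^2+b\|y\|^2$, the smoothness constant of $\varphi$ can be $\ell/b$, which
is of order $1/\eps$. But if the argument $y$ is first contracted by the factor
$\theta=\sqrt{b/a}$, the constant drops to $\ell/a$. A step on the contracted
problem makes relative progress $\alpha\approx a/\ell$. We will show that a
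fraction $\theta$ of this progress carries over to \eqref{eq:P}, giving the
accelerated rate $\alpha\theta\approx\sqrt{ab}/\ell$.

\subsection{Contracted Mirror-Prox}
In Algorithm~\ref{alg}, $(u_k,z_k)$ are the Mirror-Prox iterates and
$(x_k,y_k)$ are running averages. The contraction $T$ is the only departure
from regularized Mirror-Prox. Each iteration evaluates two gradients, and all
points stay in $\cX\times\cY$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\varphi$, $\ell$, $a\ge b$, $N$}
Set $\theta=\sqrt{b/a}$, \ $\alpha=a/(2\ell)$, \ $\tau=\alpha\theta$, \
$x_0=u_0=0$, \ $y_0=z_0=0$\;
\For{$k=0,1,\dots,N-1$}{
Let $Ty=(1-\theta)y_k+\theta y$\;
Let $S(v)=\Big(\cP_\cX\big((1-\alpha)u_k-\frac\alpha a\nabla_x\varphi(v)\big),\
\cP_\cY\big((1-\tau)z_k+\frac\tau b\nabla_y\varphi(v)\big)\Big)$\;
$(\hat u,\hat z)\leftarrow S(u_k,Tz_k)$, \quad
$(u_{k+1},z_{k+1})\leftarrow S(\hat u,T\hat z)$\;
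$(x_{k+1},y_{k+1})\leftarrow(1-\tau)(x_k,y_k)+\tau(\hat u,\hat z)$\;
}
\KwRet{$(x_N,y_N)$}
\caption{Contracted Mirror-Prox for \eqref{eq:P}}
\label{alg}
\end{algorithm}

\subsection{Convergence analysis}
\begin{lemma}\label{lem:main}
If $\gap_\varphi(0,0)<\infty$, then Algorithm~\ref{alg} satisfies
\[
\gap_G(x_N,y_N)\le\Big(1-\frac{\sqrt{ab}}{2\ell}\Big)^N\gap_\varphi(0,0).
\]
\end{lemma}
\begin{proof}
Define the potential $\Phi_k=\sup_\cY U_k-\inf_\cX V_k$, where
\[
U_k(y)=G(x_k,y)+\tfrac b2\|y-z_k\|^2,\qquad
V_k(x)=G(x,y_k)-\tfrac a2\|x-u_k\|^2.
\]
Then $\gap_G(x_k,y_k)\le\Phi_k$ and $\Phi_0=\gap_\varphi(0,0)$. Since
$\tau=\sqrt{ab}/(2\ell)$, it suffices to prove
$\Phi_{k+1}\le(1-\tau)\Phi_k$. Fix $(x,y)\in\cX\times\cY$, and write
$\hat y=T\hat z$, $v=(u_k,Tz_k)$ and $\hat v=(\hat u,\hat y)$.

\medskip\noindent\textbf{The Mirror-Prox step.}
Apply Lemma~\ref{lem:mp} on $\cX$ with $(c,t,z,w)=(a,\alpha,u_k,x)$ and the
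values of $\nabla_x\varphi$ at $v,\hat v$. Apply it on $\cY$ with
$(c,t,z,w)=(b,\tau,z_k,y)$ and the values of $-\nabla_y\varphi$ at $v,\hat v$.
Add the two inequalities. Because $\alpha^2/a=\tau^2/b=a/(4\ell^2)$ and
$a\theta^2=b$, the two terms containing $\hat\xi-\xi$ sum to
\[
\frac a{8\ell^2}\|\nabla\varphi(\hat v)-\nabla\varphi(v)\|^2
\le\frac a8\|\hat v-v\|^2
=\frac a8\|\hat u-u_k\|^2+\frac b8\|\hat z-z_k\|^2.
\]
The final terms in Lemma~\ref{lem:mp} absorb this, as
$\tau\le\alpha\le\frac12$. On the left side, $\tau(y-\hat z)=\alpha(Ty-\hat y)$,
so the inner products sum to
\begin{align*}
\alpha\big[\ip{\nabla_x\varphi(\hat v)}{\hat u-x}
+\ip{\nabla_y\varphi(\hat v)}{Ty-\hat y}\big]
&\ge\alpha\big[\varphi(\hat u,Ty)-\varphi(x,\hat y)\big]\\
&\ge\tau\varphi(\hat u,y)+(\alpha-\tau)\varphi(\hat u,y_k)
-\alpha\varphi(x,\hat y),
\end{align*}
where both inequalities hold because $\varphi$ is convex--concave. Also
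$\tau\|\hat z\|^2\ge\alpha\|\hat y\|^2-(\alpha-\tau)\|y_k\|^2$, by convexity of
$\|\cdot\|^2$. After this substitution the quadratic terms on the left turn
each $\varphi$ into $G$, and we obtain
\begin{multline}\label{eq:step}
\tau G(\hat u,y)+(\alpha-\tau)G(\hat u,y_k)-\alpha G(x,\hat y)\\
\le\frac a2\Big[(1-\alpha)\|x-u_k\|^2-\|x-u_{k+1}\|^2\Big]
+\frac b2\Big[(1-\tau)\|y-z_k\|^2-\|y-z_{k+1}\|^2\Big].
\end{multline}

\noindent\textbf{The averaging step.}
We have $x_{k+1}=(1-\tau)x_k+\tau\hat u$, while the dual average can also be
written as $y_{k+1}=(1-\alpha)y_k+\alpha\hat y$. Since $G$ is convex--concave,
\[
G(x_{k+1},y)-G(x,y_{k+1})
\le(1-\tau)G(x_k,y)+\tau G(\hat u,y)-(1-\alpha)G(x,y_k)-\alpha G(x,\hat y).
\]
Adding \eqref{eq:step} gives
\[
U_{k+1}(y)-V_{k+1}(x)
\le(1-\tau)U_k(y)-(1-\alpha)V_k(x)-(\alpha-\tau)G(\hat u,y_k).
\]
Both $V_k(x)$ and $G(\hat u,y_k)$ are at least $\inf V_k$, and their weights
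$1-\alpha$ and $\alpha-\tau$ are nonnegative with sum $1-\tau$. The right side
is therefore at most $(1-\tau)\Phi_k$. Take the supremum over $(x,y)$.
\end{proof}

\begin{theorem}[Strongly-convex--concave rate]\label{thm:main}
Let $g:\R^p\times\cY\to\R$ be $L$-smooth, $\sigma$-strongly convex in $x$ and
concave in $y$, where $\cY$ is convex and compact with diameter $D$. Let
$(x_0,y_0)$ be any feasible point, $\Delta_0=\gap_g(x_0,y_0)$ and $\eps>0$.
With the parameters \eqref{eq:param}, Algorithm~\ref{alg} returns an
$\eps$-primal-dual pair of $g$ from $2N$ gradient evaluations whenever
\begin{equation}\label{eq:N}
N\ \ge\ 9\max\Big\{\sqrt\kappa,\ \frac{LD}{\sqrt{\sigma\eps}}\Big\}
\ln\Big(1+\frac{4\Delta_0}\eps\Big).
\end{equation}
In particular, for every $K\ge1$ it finds a pair with
\[
\max_{y\in\cY}g(x_N,y)-\min_{x\in\R^p}g(x,y_N)\le\frac{6L^2D^2}{\sigma K(K+1)}
\]
in $N=\big\lceil9\max\{\sqrt\kappa,K\}
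\ln\big(1+2K^2\sigma\Delta_0/(LD)^2\big)\big\rceil
=O((K+\sqrt\kappa)\log K)$ iterations.
\end{theorem}
\begin{proof}
Translate so that $(x_0,y_0)=(0,0)$, and take $\cX=\R^p$ and
\begin{equation}\label{eq:param}
\varphi(x,y)=g(x,y)-\tfrac\sigma4\|x\|^2,\qquad a=\sigma/2,\qquad
b=\min\{L,\eps/D^2\},\qquad\ell=3L,
\end{equation}
exchanging the players if $b>a$. This is an instance of \eqref{eq:P} with
$G=g-\frac b2\|y\|^2$, so $\gap_g\le\gap_G+\eps/2$. Applying \eqref{eq:mid} to
$g(\cdot,0)$ gives $\varphi(x,0)\ge2h(0)-g(0,0)\ge2h(0)-f(0)$ for all $x$.
Since $\max_y\varphi(0,y)=f(0)$, it follows that
$\gap_\varphi(0,0)\le2\Delta_0$. Lemma~\ref{lem:main} now yields
\[
\gap_g(x_N,y_N)\le2\Delta_0e^{-\tau N}+\frac\eps2,\qquad
\frac1\tau=\frac{2\ell}{\sqrt{ab}}
=6\sqrt2\,\max\Big\{\sqrt\kappa,\frac{LD}{\sqrt{\sigma\eps}}\Big\}.
\]
As $6\sqrt2<9$, condition \eqref{eq:N} makes the gap at most $\eps$. For the
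last claim, substitute $\eps=6L^2D^2/(\sigma K(K+1))$ and use $K(K+1)\le2K^2$.
\end{proof}

\noindent\textbf{Remark 1}: Since $\max\{\sqrt\kappa,K\}\le\sqrt\kappa K$,
Theorem~\ref{thm:main} gives \eqref{eq:target} for all relative sizes of $K$
and $\kappa$. The dependence on $\Delta_0$ loses nothing: the logarithm
in~\cite{TJNO19} contains $f(x_0)-\min_\cY h$, which is at least $\Delta_0$. To
choose $N$, one can use the computable bound
$\Delta_0\le\|\nabla_xg(x_0,y_0)\|^2/(2\sigma)+D\|\nabla_yg(x_0,y_0)\|$.

\medskip\noindent\textbf{Remark 2}: The parameter $b$ depends on the target
accuracy. If $K$ is not known in advance, run the method for $K=1,2,4,\dots$ in
turn. The total cost is $O((K+\sqrt\kappa\log K)\log K)$, still within
\eqref{eq:target}.

\section{Nonconvex concave saddle point problem}\label{sec:nc}
We now drop convexity in $x$. Smoothness implies that each
$g(\cdot,y)+\frac L2\|\cdot\|^2$ is convex, and hence so is
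$f+\frac L2\|\cdot\|^2$. For such $f$, the Moreau envelope
$f_{1/(2L)}(x)=\min_{x'}\{f(x')+L\|x'-x\|^2\}$ is differentiable with gradient
$2L(x-\hat x)$, where $\hat x$ is the minimizer~\cite[Lemma~2.2]{DD19}. As
in~\cite{TJNO19}, $x$ is an \emph{$\eps$-first order stationary point}
($\eps$-FOSP) if this gradient has norm at most $\eps$.

We use the proximal point scheme of~\cite{TJNO19} with warm starts, a device
also used in~\cite{PZL26} to remove a logarithm. Set $\delta=\eps^2/(32L)$. In
round $k=0,1,\dots$, the function $g_k(x,y)=g(x,y)+L\|x-x_k\|^2$ is $3L$-smooth
and $L$-strongly convex in $x$. Starting from $(x_k,y_k)$, compute a
$\delta$-primal-dual pair $(x_{k+1},y_{k+1})$ of $g_k$ by
Theorem~\ref{thm:main}. Put $d_k=L\|x_{k+1}-x_k\|^2$, and return $x_k$ if
$d_k\le2\delta$.

\begin{theorem}[Nonconvex--concave rate]\label{thm:nc}
Let $g$ be $L$-smooth and concave in $y$, let $f\ge f^*>-\infty$, and put
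$\Delta_0=\gap_{g_0}(x_0,y_0)$. The scheme returns an $\eps$-FOSP within
$1+32L(f(x_0)-f^*)/\eps^2$ rounds, and its number of gradient evaluations is
\[
O\bigg(\Big(1+\frac{LD}\eps\Big)\Big(\frac{L(f(x_0)-f^*)}{\eps^2}
+\log\Big(2+\frac{L\Delta_0}{\eps^2}\Big)\Big)\bigg).
\]
\end{theorem}
\begin{proof}
The point $x_{k+1}$ minimizes the $L$-strongly convex function
$f+L\|\cdot-x_k\|^2$ to within $\delta$. By \eqref{eq:growth}, it lies within
$\sqrt{2\delta/L}$ of the minimizer $\hat x_k$.

\medskip\noindent\textbf{Case 1: $d_k\le2\delta$.} Then
$2L\|x_k-\hat x_k\|\le4\sqrt{2L\delta}=\eps$, so the returned point is an
$\eps$-FOSP.

\medskip\noindent\textbf{Case 2: $d_k>2\delta$.} From
$f(x_{k+1})+d_k\le f(x_k)+\delta$ we get $f(x_k)-f(x_{k+1})>d_k/2>\delta$. This
bounds the number of rounds, and shows that $\sum d_k\le2(f(x_0)-f^*)$ over the
rounds in this case.

\medskip
It remains to bound the cost of the round following a Case~2 round. Let
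$\psi=g_k(\cdot,y_{k+1})$. We have $\psi(x_{k+1})\le f(x_{k+1})+d_k$ and
$\min\psi\ge f(x_{k+1})+d_k-\delta$. Writing $r=x-x_{k+1}$ and using
\eqref{eq:mid},
\begin{align*}
g_{k+1}(x,y_{k+1})&=\psi(x)-d_k-2L\ip r{x_{k+1}-x_k}\\
&\ge f(x_{k+1})-2\delta+\tfrac L4\|r\|^2-2L\ip r{x_{k+1}-x_k}
\ \ge\ f(x_{k+1})-2\delta-4d_k.
\end{align*}
So round $k+1$ starts with gap at most $5d_k$, a known quantity. By
\eqref{eq:N} and $\ln(1+s)\le s$, it costs $O((1+LD/\eps)\,d_k/\delta)$
gradients. Sum over $k$ and add the cost \eqref{eq:N} of round $0$.
\end{proof}

\section{Conclusion}\label{sec:conc}
The accelerated rate for smooth strongly-convex--concave problems follows from
one inequality for one explicit step. Contracting the player with weaker
curvature balances the problem for Mirror-Prox. It leaves one extra term,
$(\alpha-\tau)G(\hat u,y_k)$, which the potential already controls. The
logarithm in \eqref{eq:N} comes from fixing the regularization in advance, and
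we have not tried to remove it.

\appendix
\section{The bound for DIAG's own iterates}\label{app:diag}
Theorem~1 of~\cite{TJNO19} is phrased for DIAG with arbitrary tolerances
$\eps_k>0$. It asserts that
\begin{equation}\label{eq:diag}
\gap_g(\bar x_K,y_K)\le
\frac{4L^2D^2/\sigma+\sum_{k=1}^Kk(k+1)\eps_k}{K(K+1)},
\qquad\bar x_K=\frac{\sum_{k=1}^K2k\,x_k}{K(K+1)},
\end{equation}
and that the choice $\eps_k=L^2D^2/(\sigma k^3(k+1))$ gives \eqref{eq:target}.
Nothing above depends on this form. We prove it by condensing the original
argument, whose ideas belong to~\cite{TJNO19}.

Let $\beta=2\kappa L$, $\tau_k=2/(k+2)$ and $z_0=y_0$. In iteration $k$, write
$Ty=(1-\tau_k)y_k+\tau_ky$ and $w=Tz_k$. DIAG produces points that satisfy,
with $\xi=\nabla_yg(x_{k+1},w)$,
\begin{equation}\label{eq:diagstep}
\begin{gathered}
g(x_{k+1},y_{k+1})\le h(y_{k+1})+\eps_{k+1},\\
y_{k+1}=\cP_\cY\big(w+\tfrac1\beta\xi\big),\qquad
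z_{k+1}=\cP_\cY\big(z_k+\tfrac{k+1}{2\beta}\xi\big).
\end{gathered}
\end{equation}

\noindent\textbf{Convergence rate}: Let
$\lambda(y)=g(x_{k+1},w)+\ip\xi{y-w}$ and
$c=\frac{4\beta}{(k+1)(k+2)}\ge\beta\tau_k^2$. On $\cY$ we have
$\lambda-\frac\beta2\|\cdot-w\|^2\le g(x_{k+1},\cdot)\le\lambda$. The point
$y_{k+1}$ maximizes this lower bound, and $z_{k+1}$ maximizes
$\lambda(T\cdot)-\frac c2\|\cdot-z_k\|^2$. Comparing $y_{k+1}$ with $Tz_{k+1}$
and then using \eqref{eq:growth}, we get for every $y\in\cY$
\begin{align*}
h(y_{k+1})+\eps_{k+1}&\ge\lambda(Tz_{k+1})-\tfrac c2\|z_{k+1}-z_k\|^2\\
&\ge\lambda(Ty)-\tfrac c2\big(\|y-z_k\|^2-\|y-z_{k+1}\|^2\big).
\end{align*}
Moreover $\lambda(Ty)\ge(1-\tau_k)h(y_k)+\tau_kg(x_{k+1},y)$. Multiplying by
$(k+1)(k+2)$ and summing gives
\[
\sum_{k=1}^K2k\,g(x_k,y)-K(K+1)h(y_K)\le2\beta D^2+\sum_{k=1}^Kk(k+1)\eps_k.
\]
Convexity in $x$ yields \eqref{eq:diag}. The constant $6$ in \eqref{eq:target}
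follows from $\sum k^{-2}<2$.

\medskip\noindent\textbf{Implementability}: Set
$\rho=\frac2{5\kappa}\sqrt{2\eps_{k+1}/L}$,
$R=\max\{0,\lceil\log_2(2D/\rho)\rceil\}$ and $y^0=w$. For $r=0,\dots,R$, DIAG
runs AGD from $x_0$ to find $x^r$ with
$g(x^r,y^r)\le h(y^r)+\sigma\kappa^2\rho^2/8$, and puts
$y^{r+1}=\cP_\cY(w+\nabla_yg(x^r,w)/\beta)$. It then takes
$(x_{k+1},y_{k+1})=(x^R,y^{R+1})$. Only the inequality in \eqref{eq:diagstep}
needs checking.

The minimizer $x^*(y)$ of $g(\cdot,y)$ is $\kappa$-Lipschitz in $y$, because
\[
\sigma\|x^*(y)-x^*(y')\|\le\|\nabla_xg(x^*(y),y')\|\le L\|y-y'\|.
\]
By \eqref{eq:growth}, $\|x^r-x^*(y^r)\|\le\kappa\rho/2$. Hence
$s_r=\|y^{r+1}-y^r\|$ satisfies
$s_r\le\frac1{2\kappa}\|x^r-x^{r-1}\|\le\frac12(s_{r-1}+\rho)$ for $r\ge1$, and
so $s_R\le2^{-R}D+\rho\le\frac32\rho$. It follows that
$\|x^R-x^*(y^{R+1})\|\le2\kappa\rho$, and smoothness gives
\[
g(x^R,y^{R+1})-h(y^{R+1})\le2L\kappa^2\rho^2=\tfrac{16}{25}\eps_{k+1}.
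\]

Finally, $n$ steps of AGD on an $L$-smooth, $\sigma$-strongly convex function
leave at most $2e^{-n/\sqrt\kappa}$ times the initial error in function
value~\cite[Section~2.2]{Nes04}. Here that initial error is at most
$f(x_0)-\min_\cY h<\infty$. With the stated tolerances, each iteration of DIAG
thus makes $O(\log K)$ calls to AGD, each of length $O(\sqrt\kappa\log K)$. The
total is $O(\sqrt\kappa\,K\log^2K)$.\qed

\end{document}
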